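# Approximate Minimization of Regularized Error Functionals with Fewer Kernel Units than Data

Claude

*Autonomous unpublished manuscript*

Kernel models with freely placed centers are studied when the number $n$ of units is much smaller than the number $m$ of data. For polynomial kernels of degree $k$, a Maurey–Jones–Barron theorem is proved in which the $n$-term approximant satisfies $m\gg n$ linear constraints exactly. It is used to estimate the factor by which regularization must be weakened so that $n$ units can compete with the solution given by the Representer Theorem. Up to a power of $\log(2m/n)$, this factor is $(m/n)^{k-1}$. For the Gaussian kernel, its logarithm has the exact order $\log^2(m/n)/\log\log(m/n)$. A polynomial estimate is also derived for the regularized expected error. The bounds are independent of the input dimension and hold for arbitrary inputs in the unit ball.

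*Key words:* kernel methods; model complexity; Representer Theorem; variational norm; interpolation; tensor rank

## 1. Introduction.

By the Representer Theorem (Kimeldorf and Wahba [19]), Tikhonov regularization in a reproducing kernel Hilbert space leads to a network with one unit for each of the $m$ data. Kůrková and Sanguineti [20] asked how much is lost when only $n\ll m$ units are available. Using the theorem of Maurey (see Pisier [23]), Jones [17], and Barron [3], they obtained bounds that do not depend on the input dimension. These bounds are informative only when $n$ is large compared with $1/\gamma$, where $\gamma$ is the regularization parameter.

Later work mostly takes the centers from the data. Nyström methods (Bach [2], Rudi et al. [24]) use about as many centers as the effective dimension, which can be of order $\min\{m,1/\gamma\}$. Cotter et al. [8] determined the optimal sparsity of such models in classification. Moving the centers off the data was proposed by Burges [7], and Daniely [9] proved that trained ridge units save a factor of the input dimension when the inputs are well spread.

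Algebraic arguments also show that few free units can satisfy many constraints. Examples are the rank bound of Barvinok [4] and Pataki [22] and the bounds on tensor rank of Blekherman and Teitler [5]; see Amsel et al. [1] for a related result on matrix queries. Such rank bounds do not control the kernel norm, so they say nothing about a regularized functional. Conversely, estimates of approximate tensor rank (Ergür et al. [12]) do not preserve constraints. For random data, a trade-off between network size and the Lipschitz constant was studied by Bubeck et al. [6].

In this paper, we determine the worst-case trade-off between the number of units and the kernel norm. Let $s=m/n$. For a polynomial kernel of degree $k$, we show that every $f$ has an $n$-term approximant $g$ that agrees with $f$ on any $m$ prescribed linear functionals and satisfies

$$\|f-g\|_K^2\le C\,(s\log 2s)^{k-2}\,\frac{\|f\|_{G_K}^2}{n},$$

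where $\|\cdot\|_{G_K}$ is the variational norm. This holds for $n\ge Cm^{1-1/k}\log 2m$, and both exponents $k-2$ and $1-1/k$ are optimal. For quadratic kernels, nearly $n^2$ constraints can thus be imposed with no loss in the Maurey–Jones–Barron rate.

Section 2 fixes the notation, and §3 proves the approximation theorem. Section 4 gives upper and lower bounds for the regularized empirical error with polynomial and Gaussian kernels. The expected error is treated in §5, and §6 discusses the remaining gaps. Auxiliary lemmas are proved in the appendices.

## 2. Minimization of regularized error functionals.

Let $X$ be the closed unit ball of $\mathbb R^d$. For a kernel $K$ on $X$, let $\mathcal H_K$ be its Hilbert space, $K_y=K(y,\cdot)$, and $G_K=\{K_y\mid y\in X\}$. The set $\operatorname{span}_nG_K$ consists of the linear combinations of at most $n$ elements of $G_K$. The *variational norm* $\|\cdot\|_{G_K}$ is the Minkowski functional of the closed convex hull of $G_K\cup-G_K$.

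For a sample $z=\{(x_i,y_i)\}_{i=1}^m$ in $X\times\mathbb R$, and for a probability measure $\rho$ on $X\times\mathbb R$ with bounded outputs, put

$$\mathscr E_z(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad \mathscr E_\rho(f)=\int(f(x)-y)^2d\rho .$$

Adding $\gamma\|f\|_K^2$ gives the functionals $\mathscr E_{z,\gamma,K}$ and $\mathscr E_{\rho,\gamma,K}$. In both cases, $f_\gamma$ denotes the minimum point over $\mathcal H_K$, and $\|\cdot\|_2$ the $\mathscr L^2$-norm for the (empirical or true) distribution of inputs. Let $e_\gamma=\mathscr E_z(f_\gamma)$ in the first case. In the second, let $e_\gamma=\|f_\gamma-f_\rho\|_2^2$, where $f_\rho$ is the regression function.

The first-order conditions read $\gamma f_\gamma=\frac1m\sum_i(y_i-f_\gamma(x_i))K_{x_i}$ and $\gamma f_\gamma=\int(f_\rho-f_\gamma)(x)K_x\,d\rho$. Hence

$$\|f_\gamma\|_{G_K}^2\le e_\gamma/\gamma^2. \tag{1}$$

We consider kernels of the form

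$$K(x,y)=w(x)w(y)\sum_{j\ge0}a_j(x\cdot y)^j,\qquad a_j\ge0 .$$

For a *polynomial kernel of degree* $k\ge2$, we have $w=1$, $a_k>0$, and $a_j=0$ for $j>k$. For the *Gaussian kernel* $e^{-b|x-y|^2/2}$, we have $w(x)=e^{-b|x|^2/2}$ and $a_j=b^j/j!$. Constants may depend on the sequence $\{a_j\}$, but never on $d$.

The *price* $A_K(m,n)$ is the infimum of all $A\ge1$ such that

$$\inf_{g\in\operatorname{span}_nG_K}\mathscr E_{z,\gamma/A,K}(g)\le2\,\mathscr E_{z,\gamma,K}(f_\gamma) \tag{2}$$

for every $d$, every sample of size $m$, and every $\gamma\ge1/m$. To verify (2), it suffices to find $g$ in the closure of $\operatorname{span}_nG_K$ with

$$\|g-f_\gamma\|_2^2\le e_\gamma/9,\qquad \gamma\|g-f_\gamma\|_K^2\le Ae_\gamma/9 . \tag{3}$$

Indeed, the error of such a $g$ is at most $\frac{16}9e_\gamma$, and its penalty is at most $\frac29e_\gamma+2\gamma\|f_\gamma\|_K^2$.

The elements of $\mathcal H_K$ are the functions

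$$f(x)=w(x)\sum_ja_j\langle T_j,x^{\otimes j}\rangle,\qquad \|f\|_K^2=\sum_ja_j\|T_j\|^2<\infty,$$

where the $T_j$ are real symmetric tensors and $\|\cdot\|$ is the Euclidean norm. The unit $K_y$ has $T_j=w(y)y^{\otimes j}$. For any complex tensor $S$ of order $j$, put $p_S(x)=w(x)a_j\langle\operatorname{Re}S,x^{\otimes j}\rangle$, so that $\|p_S\|_K^2\le a_j\|S\|^2$. The *rank* of $S$ is the least number of product tensors $u_1\otimes\dots\otimes u_j$ with sum $S$.

**Lemma 2.1.** *Let $S$ have order $j\le k$ and rank $r$, and let $n=4^j(k+1)r$. If $K$ is polynomial of degree $k$, then $p_S\in\operatorname{span}_nG_K$. If $K$ is Gaussian, then $p_S$ lies in the closure of this set in $\mathcal H_K$.*

**Proof.** The real part of a product tensor is a sum of at most $2^j$ real product tensors. By polarization, a product of $j$ linear forms is a combination of at most $2^j$ powers $(x\cdot y)^j$ with $y\in X$. The function $a_jw(x)(x\cdot y)^j$ is the $j$th Taylor coefficient of $\tau\mapsto K_{\tau y}/w(\tau y)$. For a polynomial kernel, the coefficients of order at most $k$ are combinations of $k+1$ values of this map. For the Gaussian kernel, any combination of them is a limit of finite differences on $k+1$ nodes. □

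We use the Maurey–Jones–Barron theorem in the following form.

**(M)** If a random vector $Z$ in a Hilbert space has variance at most $v$, then some average of $q$ of its values is within $\sqrt{v/q}$ of $\mathbb EZ$.

## 3. Rates of approximation under linear constraints.

Let $V=\mathbb C^d$ and $E=V^{\otimes k}$, and let $\mathcal P$ be the set of product tensors of norm one. A *fiber* is a subspace $u_1\otimes\dots\otimes V\otimes\dots\otimes u_k$, in which one factor is free. For a subspace $W$, let $\operatorname{fib}W$ be the least number of fibers whose sum contains $W$. Every element of $W$ has rank at most $\operatorname{fib}W$, although $\dim W$ may be much larger.

Let $\Psi$ be a linear map from $E$ to a finite-dimensional Hilbert space $H$. We write $d_\Psi(T,W)=\operatorname{dist}(\Psi T,\Psi W)$, and we denote by $\Psi/W$ the composition of $\Psi$ with the orthogonal projection onto $(\Psi W)^\perp$. We call $\Psi$ *$t$-thin* if every fiber has a subspace of codimension less than $t$ on which $\|\Psi T\|\le\|T\|$.

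The first lemma passes from this condition on individual fibers to one subspace that serves all product tensors. Its proof combines the maximal-volume principle (Goreinov and Tyrtyshnikov [15]) with a nonlinear, quantitative form of the argument of Flanders [14] on matrix spaces of bounded rank.

**Lemma 3.1.** *Let $k\ge2$ and let $\Psi$ be $t$-thin. Then there is a subspace $U$ with $\dim U\le(kt)^k$ and $\operatorname{fib}U\le(kt)^{k-1}$ such that*

$$d_\Psi(x,U)^2\le(32k)^{2k}t^{k-1}\quad\text{for all }x\in\mathcal P .$$

**Proof.** Put $r=kt$ and $\theta=2\sqrt k\,r^{(k-1)/2}$. On the orthogonal sum $V^k$, define $F(u)=\Psi(u_1\otimes\dots\otimes u_k)/\theta$. Let $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$ be the singular values of the derivative $DF(u)$. Choose $u$ and $j\in\{0,\dots,r\}$ to maximize

$$e^{-|u|^2/2}\sigma_1(u)\cdots\sigma_j(u).$$

The maximum is at least one, and homogeneity gives $|u|^2=j(k-1)$. Hence $\prod_{l\ne i}|u_l|\le r^{(k-1)/2}$ for each $i$. By thinness, $DF(u)$ has norm at most $1/2$ on a subspace of codimension less than $r$. So $\sigma_r(u)\le1/2$, and maximality forces $j<r$.

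Let $V_1$ and $H_1$ be spanned by the first $j$ right and left singular vectors, and let $V_0$ and $H_0$ be their orthogonal complements. Write

$$DF(u+h)=\begin{pmatrix}J_{11}(h)&J_{10}(h)\\ J_{01}(h)&J_{00}(h)\end{pmatrix}.$$

By maximality, every minor of $DF(u+h)$ of order $j$ or $j+1$, taken in orthonormal systems, has modulus at most

$$|\det J_{11}(0)|\exp\bigl(\operatorname{Re}\langle h,u\rangle+|h|^2/2\bigr). \tag{4}$$

Thus the entire function $a(h)=e^{-\langle h,u\rangle}\det J_{11}(h)/\det J_{11}(0)$ satisfies $a(0)=1$ and $|a(h)|\le e^{|h|^2/2}$. The Schwarz lemma gives $|a(h)-1|\le3|h|$ for $|h|\le1$. For $|h|\le1/8$, therefore, (4) is at most $2|\det J_{11}(h)|$. Cramer's rule and Schur's determinant formula, applied in arbitrary orthonormal bases, now yield

$$\|J_{11}^{-1}J_{10}\|\le2,\qquad \|J_{00}-J_{01}J_{11}^{-1}J_{10}\|\le2\qquad(|h|\le1/8). \tag{5}$$

Let $|h|\le1/32$, and let $h_0$ be the component of $h$ in $V_0$. Solve

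$$\eta'=(J_{11}^{-1}J_{10})(\eta)\,h_0-h_0,\qquad \eta(0)=h .$$

The speed is at most $\sqrt5|h|$, so the solution stays in $\{|\eta|<1/8\}$ up to time one. Moreover, $\eta(1)\in V_1$. Along this path, the $H_1$-component of $F(u+\eta)$ is constant, and by (5) the $H_0$-component moves with speed at most $1/16$.

Let $U_i$ be spanned by $u_i$ and the $i$th components of the vectors in $V_1$. Put $U=U_1\otimes\dots\otimes U_k$. Since $\dim U_i\le kt$, this space has the required size. We have shown that $F(u+h)$ is within $1/16$ of $\Psi U$ whenever $|h|\le1/32$. The same then holds for

$$F(h)=\frac1{2\pi}\int_0^{2\pi}F(u+e^{i\phi}h)e^{-ik\phi}d\phi .$$

It remains to take $h=(x_1,\dots,x_k)/(32\sqrt k)$ with unit vectors $x_i$. □

Thin maps can be produced by a greedy determinant argument, of the kind used for reduced bases by DeVore et al. [11].

**Lemma 3.2.** *Let $\|\Psi T\|\le\|T\|$ on a subspace of codimension at most $m$, and let $\|\Psi x\|^2\le\Lambda$ on $\mathcal P$, where $\Lambda\ge1$. If $q,t$ are positive integers with $qt\ge m\log_2(4\Lambda)$, then $\frac12(\Psi/W)$ is $t$-thin for some $W$ with $\operatorname{fib}W\le q$.*

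**Proof.** Start with $W=0$. If the conclusion fails, some fiber contains $t$ orthonormal tensors whose images under $\Psi/W$ span a volume greater than $2^t$. Add them to $W$ and repeat.

After $q$ steps we would have $N=qt$ elements of $\mathcal P$ whose images under $\Psi$ have Gram determinant greater than $4^N$. All these images lie within distance one of a subspace of dimension at most $m$. So the first $m$ eigenvalues of their Gram matrix sum to at most $N\Lambda$, and the others sum to at most $N$. By the arithmetic–geometric mean inequality, the determinant is at most $(eN\Lambda/m)^m$. For $y=N/m$ we get $4^y<ey\Lambda\le2^{y+1}\Lambda$, contrary to $y\ge\log_2(4\Lambda)$. □

Now let $\Phi\colon E\to\mathbb C^m$ be a linear map describing the constraints, and put

$$\delta_W(T)=\inf\{\|T-S\|\mid S\in W,\ \Phi S=\Phi T\}.$$

If $\Phi W=\Phi E$, this is the quotient norm on $E/W\cong\ker\Phi/(W\cap\ker\Phi)$. Then $\delta_W(T)=\|\Psi T\|$ for a linear map $\Psi$ that is contractive on $\ker\Phi$, and $\delta_{W+U}=d_\Psi(\cdot,U)$.

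For $k\ge2$ and an integer $1\le q\le m$, set

$$t=\Bigl\lceil c_0\frac{km}q\log\frac{km}q\Bigr\rceil,\qquad \Delta=200(32k)^{2k}t^{k-1}. \tag{6}$$

The absolute constant $c_0\ge2$ is chosen so that $qt\ge m\log_2(4\Delta m/q)$. This is possible because the last logarithm is $O(k\log t)$.

**Proposition 3.1.** *There is a subspace $W$ with $\operatorname{fib}W\le4q+(kt)^{k-1}$ such that $\delta_W=\|\Psi\cdot\|$, where*

(i) *$\|\Psi x\|^2\le\Delta$ for all $x\in\mathcal P$;*

(ii) *$\Psi/2$ is $t$-thin.*

**Proof.** Put $D=\Delta/50$ and $\Psi_0T=(T,\mu\Phi T)$. Take $\mu$ so large that every vector in $\Phi E$ of norm at most $\sqrt{8D}/\mu$ belongs to $\frac12\Phi(\operatorname{conv}\mathcal P)$.

To remove the dependence on $\mu$, we use an optimal design in the manner of Kiefer and Wolfowitz [18]. For a finite positive measure $\omega$ on $\mathcal P$, put $\Gamma=\int(\Psi_0x)(\Psi_0x)^*d\omega$. Choose $\omega$ to maximize $\log\det(I+\Gamma)-2\omega(\mathcal P)$. Adding a point mass and rescaling $\omega$ give, respectively,

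$$\langle(I+\Gamma)^{-1}\Psi_0x,\Psi_0x\rangle\le2\quad(x\in\mathcal P),\qquad \operatorname{tr}\Gamma(I+\Gamma)^{-1}=2\omega(\mathcal P).$$

The set $\Psi_0\mathcal P$ lies within distance one of a subspace of dimension at most $m$. So this trace is at most $m+\omega(\mathcal P)$, whence $\omega(\mathcal P)\le m$.

Put $\Lambda=2Dm/q$ and $\Psi_1=(I+\Gamma/\Lambda)^{-1/2}\Psi_0$. Then $\Psi_1$ is contractive on $\ker\Phi$, and $\|\Psi_1x\|^2\le2\Lambda\le\Delta m/q$ on $\mathcal P$. Lemmas 3.2 and 3.1 give $W_1$ with $\operatorname{fib}W_1\le q+(kt)^{k-1}$ and $d_{\Psi_1}(x,W_1)^2\le D$ on $\mathcal P$.

Let $Q$ be the orthogonal projection onto $(\Psi_0W_1)^\perp$, and put $y_x=Q\Psi_0x$ and $\Gamma_1=Q\Gamma Q$. We have $y_x=Q(I+\Gamma/\Lambda)^{1/2}v$ for some $v$ with $\|v\|^2\le D$. Consequently,

$$\langle(I+\Gamma_1/\Lambda)^{-1}y_x,y_x\rangle\le D . \tag{7}$$

Integrating (7) against $\omega$ shows that $\Gamma_1$ has at most $2Dm/\Lambda=q$ eigenvalues exceeding $\Lambda$. By (7) again, every $y_x$ is within $\sqrt{2D}$ of the span of their eigenvectors. By Lemma A.1(ii), adding at most $2q$ product tensors to $W_1$ gives a space $W_2$ with $d_{\Psi_0}(x,W_2)\le\sqrt{8D}$ on $\mathcal P$.

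Thus every $x\in\mathcal P$ equals $S+e$, where $S\in W_2$, $\|e\|\le\sqrt{8D}$, and $\Phi e=\Phi e'$ for some $e'\in\frac12\operatorname{conv}\mathcal P$. If a functional vanishes on $\Phi W_2$, its maximum modulus on $\Phi\mathcal P$ is at most half of itself. Hence $\Phi W_2=\Phi E$.

The decomposition $x=S+(e-e')+e'$ shows that $\delta=\max_{\mathcal P}\delta_{W_2}$ satisfies $\delta\le\sqrt{8D}+\frac12+\frac\delta2$. So $\delta^2\le49D\le\Delta$. One more application of Lemma 3.2, with $\Lambda=\Delta$, adds at most $q$ fibers and gives (ii). □

Below, $\nu$ denotes a finitely supported probability measure on the unit sphere of $V$, and $T_\nu=\int x^{\otimes k}d\nu$. We shall merge $t$ terms of $T_\nu$ into a single product tensor by means of random phases, as in tensor sketching (Pagh [21]). Merging creates about $t^k$ cross terms. The next lemma, proved in Appendix B, shows that their mean squared distance from a small subspace is typically bounded, whereas Lemma 3.1 alone would give only $O(t^{k-1})$. For a list $\mathbf x=(x_1,\dots,x_t)$, put

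$$e(\mathbf x,U)=t^{-k}\sum_{j_1,\dots,j_k}d_\Psi(x_{j_1}\otimes\dots\otimes x_{j_k},U)^2 .$$

**Lemma 3.3.** *For $k\ge1$ and $\varepsilon>0$, there is $C=C(k,\varepsilon)$ with the following property. For every $t$-thin $\Psi$ and every $\nu$, some subspace $U$ with $\dim U\le Ct^k$ and $\operatorname{fib}U\le Ct^{k-1}$ satisfies $\nu^t\{\mathbf x\mid e(\mathbf x,U)>C\}\le\varepsilon$.*

**Proposition 3.2.** *Let $k\ge2$, $1\le q\le m$, and $t,\Delta$ be as in (6). For every $\nu$ and every linear $\Phi\colon E\to\mathbb C^m$, each of the following is achieved by some tensor $S$ with $\Phi S=\Phi T_\nu$:*

(i) *$\operatorname{rank}S\le5q+(kt)^{k-1}$ and $\|S-T_\nu\|^2\le\Delta/q$;*

(ii) *$\operatorname{rank}S\le7q+C_kt^{k-1}\log t$ and $\|S-T_\nu\|^2\le C_kt^{k-2}/q$.*

**Proof.** Take $W$ and $\Psi$ from Proposition 3.1. Part (i) is (M) applied in the seminorm $\delta_W$.

For (ii), apply Lemma 3.3 to $\Psi/2$ with $\varepsilon=1/2$. This gives a space $U$ and an event $\mathcal G$ of probability at least $1/2$ on which $e(\mathbf x,U)\le C_k$. Put $\bar x=t^{-1}\sum_jx_j^{\otimes k}$. Then

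$$T_\nu=\mathbb P(\mathcal G)\,\mathbb E[\bar x\mid\mathcal G]+\beta T_{\nu'} \tag{8}$$

for some $\nu'$ and some $0\le\beta\le1/2$.

Let $\zeta_{ij}$, for $i<k$ and $j\le t$, be independent uniform phases. Put $\zeta_{kj}=\prod_{i<k}\bar\zeta_{ij}$ and

$$Z=t^{-1}\bigotimes_{i=1}^k\Bigl(\sum_j\zeta_{ij}x_j\Bigr).$$

In the expansion of $tZ$, the tuple $(j_1,\dots,j_k)$ has coefficient $\prod_{i<k}\zeta_{ij_i}\bar\zeta_{ij_k}$. This equals one for constant tuples, and the other tuples give distinct nontrivial characters. So $\mathbb E[Z\mid\mathbf x]=\bar x$, and the conditional variance of $Z$ in the seminorm $\delta_{W+U}$ is at most $t^{k-2}e(\mathbf x,U)$. Moreover, $\mathbb E[\delta_W(\bar x-T_\nu)^2\mid\mathcal G]\le2\Delta/t$. Given $\mathcal G$, the product tensor $Z$ therefore has mean $\mathbb E[\bar x\mid\mathcal G]$ and variance $O(t^{k-2})$.

Iterate (8) for $i=0,\dots,\lceil\log_2t\rceil-1$, obtaining spaces $U_i$. In step $i$, apply (M) with $\lceil2^{-i}q\rceil$ terms. The part being approximated has weight at most $2^{-i}$, so the error is $O(2^{-i/2}\sqrt{t^{k-2}/q})$. The final remainder has weight at most $1/t$, and (M) approximates it with $q$ terms within $t^{-1}\sqrt{\Delta/q}$.

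The sum $S_0$ of these approximants satisfies $\delta_{W+\sum U_i}(T_\nu-S_0)^2\le C_kt^{k-2}/q$. Adding to $S_0$ the element of $W+\sum U_i$ that attains this value gives $S$. □

**Theorem 3.1.** *Let $K$ be a polynomial kernel of degree $k\ge2$. There is a constant $C$ such that the following holds for all positive integers $d,m,n$ with $Cm^{1-1/k}\log2m\le n\le m$. For every $f\in\mathcal H_K$ and all linear functionals $\phi_1,\dots,\phi_m$ on $\mathcal H_K$, there is $g\in\operatorname{span}_nG_K$ such that*

(i) *$\phi_i(g)=\phi_i(f)$ for $i=1,\dots,m$;*

(ii) $\displaystyle\|f-g\|_K^2\le\frac Cn\Bigl(\frac mn\log\frac{2m}n\Bigr)^{k-2}\|f\|_{G_K}^2.$

**Proof.** Since $\mathcal H_K$ is finite-dimensional, $f$ is a finite sum $\sum c_iK_{y_i}$ with $\sum|c_i|=\|f\|_{G_K}$. Signs can be absorbed into complex vectors. So for $j\ge2$, the component $T_j$ of $f$ has the form $\beta\int x^{\otimes j}d\nu$ with $\beta\le\|f\|_{G_K}$.

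The components of orders zero and one have rank at most one, and we keep them. To each other component, apply Proposition 3.2(ii) with $q=\lfloor n/C_1\rfloor$. As $\Phi$, take the complexification of the map $S\mapsto(\phi_i(p_S))_{i\le m}$ on real tensors.

Here $t=O((m/n)\log(2m/n))$. For large $C$, the condition on $n$ makes each rank at most $8q$. By Lemma 2.1, the sum $g$ of the resulting functions belongs to $\operatorname{span}_nG_K$ when $C_1=8\cdot4^k(k+1)^2$. Summing over the components gives (i) and (ii). □

The range of $n$ is optimal up to the logarithm. Indeed, $m=\binom{d+k-1}k$ functionals can prescribe the entire component of degree $k$, while $\operatorname{span}_nG_K$ has only $n(d+1)$ parameters. So (i) alone requires $n\ge cm^{1-1/k}$.

## 4. Approximate minimization of the regularized empirical error.

Throughout this section, $s=m/n$. Take the functionals in Theorem 3.1 to be the evaluations at the data. Then $g-f_\gamma$ is orthogonal to $f_\gamma$, and (1) gives the following result.

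**Corollary 4.1.** *Let $K,m,n$ be as in Theorem 3.1. For every sample of size $m$ and every $\gamma>0$, there is $g\in\operatorname{span}_nG_K$ with $g(x_i)=f_\gamma(x_i)$ for all $i$ and*

$$\mathscr E_{z,\gamma,K}(g)-\mathscr E_{z,\gamma,K}(f_\gamma)=\gamma\|g-f_\gamma\|_K^2\le C\,\frac{(s\log2s)^{k-2}}{\gamma n}\,\mathscr E_z(f_\gamma).$$

For outputs of modulus one and small $\gamma$, the bound of Kůrková and Sanguineti [20, Corollary 4.1] is of order $1/(\gamma^2n)+1/(\gamma^{3/2}\sqrt n)$. For $n\ll1/\gamma$, it does not guarantee any fit to the data. In Corollary 4.1 the fit is unchanged, and the whole loss falls on the stabilizer. The next proposition shows that a loss of this kind is unavoidable, however large the weights may be.

**Proposition 4.1.** *Let $K$ be polynomial or Gaussian, $k\ge2$, and $a_k>0$. Put $\tau_k=\sum_{j\ge k}a_j$, $w_0=\min_Xw$, $R=\lceil4^{k+1}/(w_0^2a_k)\rceil$, and $M=\lfloor m/(2kR)\rfloor$. If $M\ge2n$, then*

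$$A_K(m,n)\ge\frac{a_k}{6\cdot4^k\tau_k}\Bigl(\frac M{2n}\Bigr)^{k-1}.$$

**Proof.** Let $d=M$, let $e_1,\dots,e_M$ be the standard basis, and put $f(x)=w(x)\sum_i(x\cdot e_i)^k$. Then $\|f\|_K^2=M/a_k$. As inputs, take $R$ copies of each point $x_{il}=\cos(l\pi/k)e_i$, for $i\le M$ and $0\le l<2k$, and complete the sample with copies of the origin. Let the outputs be the values of $f$, and let $\gamma=1/m$. If (2) holds, then some $g\in\operatorname{span}_nG_K$ satisfies

$$R\sum_{i,l}(g-f)(x_{il})^2+\frac{\|g\|_K^2}A\le\frac{3M}{a_k}. \tag{9}$$

Define $\phi_i(h)=\frac1{2k}\sum_l(-1)^lh(x_{il})/w(x_{il})$. The numbers $\beta_j=\frac1{2k}\sum_l(-1)^l\cos^j(l\pi/k)$ vanish for $j<k$, and they satisfy $\beta_k=2^{1-k}$ and $|\beta_j|\le1$. Thus $\phi_i(f)=2^{1-k}$, while (9) gives $\sum_i\phi_i(g-f)^2\le4^{-k}M/2$.

Let $Q$ be the orthogonal projection onto the span of the centers of $g$. The set $I=\{i\mid |Qe_i|^2\le2n/M\}$ has at least $M/2$ elements. By the triangle inequality,

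$$\sum_{i\in I}\phi_i(g)^2\ge4^{-k}M/2. \tag{10}$$

Each component $S_j$ of $g$ is fixed by $Q$ in every factor. So $|\langle S_j,e_i^{\otimes j}\rangle|$ is at most $|Qe_i|^{j-1}$ times the norm of the $i$th slice of $S_j$. Since $\phi_i(g)=\sum_{j\ge k}a_j\beta_j\langle S_j,e_i^{\otimes j}\rangle$, the Cauchy–Schwarz inequality yields

$$\sum_{i\in I}\phi_i(g)^2\le\tau_k(2n/M)^{k-1}\|g\|_K^2 .$$

Comparison with (9) and (10) completes the proof. □

**Theorem 4.1.** (i) *Let $K$ be polynomial of degree $k\ge2$. There are $c,C>0$ such that, whenever $Cm^{1-1/k}\log2m\le n\le m$,*

$$c\,s^{k-1}\le A_K(m,n)\le C\,s^{k-1}(\log2s)^{k-2}.$$

(ii) *Let $K$ be Gaussian, and put $\ell(s)=\log^2s/\log\log s$. As $s\to\infty$, uniformly for $\log n\ge2\ell(s)$,*

$$\bigl(\tfrac14-o(1)\bigr)\ell(s)\le\log A_K(m,n)\le(1+o(1))\,\ell(s).$$

**Proof.** (i) The upper bound follows from Corollary 4.1 and (3), because $1/(\gamma n)\le s$. The lower bound is Proposition 4.1 for large $s$, and it follows from $A_K\ge1$ otherwise.

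(ii) For the lower bound, use Proposition 4.1 with $k=\lfloor\log s/(2\log\log s)\rfloor$. Here $\tau_k\le e^ba_k$ and $\log R=k\log k+O(k)$. So $\log(M/2n)\ge(\frac12-o(1))\log s$.

For the upper bound, let $k$ be the least integer such that $\tau=\sum_{j>k}a_j$ satisfies $(k+2)\tau\le1/(108s)$. By Stirling's formula, $k\sim\log s/\log\log s$. Write $f_\gamma=\sum c_iK_{x_i}$ as in §2, and put $v=\sum|c_i|$. Since $v^2\le e_\gamma/\gamma^2$ and $\gamma\ge1/m$,

$$v^2/m^2\le e_\gamma,\qquad \gamma v^2/m\le e_\gamma . \tag{11}$$

*Degrees above $k$.* Let a prime denote the orthogonal projection onto these degrees. Put $q=\lfloor n/(6k+12)\rfloor$, so that $\tau\le q/(9m)$. On this part of $\mathcal H_K$, the form $\|\cdot\|_2^2$ has trace at most $\tau$, and $\|K_x'\|_K^2\le\tau$. In the norm whose square is $\|\cdot\|_K^2+(q/\tau)\|\cdot\|_2^2$, every $K_{x_i}'$ is therefore within $\sqrt{2\tau}$ of the span of the first $q$ eigenvectors of that form.

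By Lemma A.1(ii) and (M), some combination $h$ of $3q$ functions $K_{x_i}'$ has squared distance at most $8\tau v^2/q$ from $f_\gamma'$ in this norm. By (11),

$$\|h-f_\gamma'\|_2^2\le e_\gamma/9,\qquad \gamma\|h-f_\gamma'\|_K^2\le e_\gamma .$$

By the proof of Lemma 2.1, each $K_{x_i}'$ is a limit of combinations of $k+2$ units. So $h$ is a limit of combinations of at most $n/2$ units.

*Degrees up to $k$.* Keep the components of orders zero and one. To the others, apply Proposition 3.2(i) with $q=\lfloor n/8^k\rfloor$, preserving their values at the data. Now $t\le s^{1+o(1)}$, and both $(kt)^{k-1}$ and $\Delta m/q$ are at most $e^{(1+o(1))\ell(s)}$. The condition on $n$ makes each rank at most $6q$. By Lemma 2.1, at most $n/2$ units are needed for large $s$. The squared $K$-norm of the error is at most $e^b\Delta v^2/q$.

By (11), the sum of the two parts satisfies (3) with $A=e^{(1+o(1))\ell(s)}$. □

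In particular, the exponent $k-2$ in Theorem 3.1 cannot be lowered, since a smaller exponent would contradict the lower bound in (i).

## 5. Approximate minimization of the regularized expected error.

For the expected error there is no finite list of values to preserve, and the natural ratio is $s=1/(\gamma n)$. We show that a factor polynomial in this ratio still suffices.

For a partition $\pi$ of $\{1,\dots,k\}$, draw one vector from $\nu$ for each block, independently. Let $x_\pi$ be the product tensor that carries this vector in all positions of the block. The following lemma is proved in Appendix C.

**Lemma 5.1.** *For every $k$, there is $c$ with the following property. Let $\Sigma$ be positive semidefinite on $E$ with $\operatorname{tr}\Sigma\le1$, let $\theta>0$, and put $\Psi=(\Sigma+\theta I)^{1/2}$. For all $\nu$, all $\pi$, and all integers $q\ge1$ and $t\ge2$, some $W$ with $\operatorname{fib}W\le cq+t^c$ satisfies*

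$$\mathbb P\Bigl\{d_\Psi(x_\pi,W)^2>\frac1{qt}+\theta t^c\Bigr\}\le\frac1t .$$

**Theorem 5.1.** *Let $K$ be a polynomial kernel. There is a constant $\alpha$ such that, for all $d$, $\rho$, $\gamma$, and $n$ with $s=1/(\gamma n)\ge2$ and $n\ge s^\alpha$,*

$$\inf_{g\in\operatorname{span}_nG_K}\mathscr E_{\rho,\gamma/s^\alpha,K}(g)-\mathscr E_\rho(f_\rho)\le2\bigl(\mathscr E_{\rho,\gamma,K}(f_\gamma)-\mathscr E_\rho(f_\rho)\bigr).$$

**Proof.** Apply Lemma 5.1 to the partition with one block and $\theta=1/(qt^{c+1})$. The set $\Psi\mathcal P$ is within $\sqrt{1/q+\theta}$ of the span of the first $q$ eigenvectors of $\Sigma$. By Lemma A.1(ii), adding $2q$ product tensors to $W$ makes $d_\Psi(x,W)^2\le4(1/q+\theta)$ on all of $\mathcal P$. Then $\int d_\Psi(x^{\otimes k},W)^2d\nu\le10/(qt)$. By (M), some $S$ of rank at most $(c+3)q+t^c$ satisfies

$$\|\Sigma^{1/2}(S-T_\nu)\|^2\le\frac{10}{q^2t},\qquad \|S-T_\nu\|^2\le\frac{10t^c}q .$$

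Use this for each component of $f_\gamma$ of order $j\ge2$, as in Theorem 3.1, with $\Sigma=\int x^{\otimes j}(x^{\otimes j})^*d\rho$ and $q=\lfloor n/C_1\rfloor$ for a large constant $C_1$. If $t^c\le q$, then Lemma 2.1 and (1) give $g\in\operatorname{span}_nG_K$ with

$$\|g-f_\gamma\|_2^2\le Cs^2e_\gamma/t,\qquad \gamma\|g-f_\gamma\|_K^2\le Cs\,t^ce_\gamma .$$

Take $t=\lceil9Cs^2\rceil$. For large $\alpha$, we have $t^c\le q$, and (3) holds with $A=s^\alpha$. The computation following (3) finishes the proof. □

## 6. Discussion.

We have estimated how much regularization must be given up when a kernel model has far fewer units than the Representer Theorem prescribes. Table 1 collects the bounds. Its last lower bound comes from the example in Proposition 4.1, in which $\gamma=1/m$ and $\mathscr E_\rho(f_\rho)=0$.

**Table 1.** Worst-case factor by which $\gamma$ must be divided, in the ranges of Theorems 4.1 and 5.1.

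| Kernel and error | $s$ | Lower bound | Upper bound |
|---|---|---|---|
| Degree $k$, empirical | $m/n$ | $cs^{k-1}$ | $Cs^{k-1}(\log2s)^{k-2}$ |
| Gaussian, empirical | $m/n$ | $e^{(1/4-o(1))\ell(s)}$ | $e^{(1+o(1))\ell(s)}$ |
| Degree $k$, expected | $1/(\gamma n)$ | $cs^{k-1}$ | $s^\alpha$ |

Each bound depends only on the ratio $s$. For large samples, discarding a fixed proportion of the units therefore costs a fixed factor, whatever the dimension and the position of the inputs.

Three gaps remain: the logarithmic factor for $k\ge3$, the constant in the Gaussian exponent, and the best value of $\alpha$. The proofs maximize over product tensors, so they do not provide an efficient algorithm. They control the kernel norm of the model, but not its individual weights.

## Appendix A. Selection of approximating subspaces.

The first lemma is a standard form of column selection; compare Guruswami and Sinop [16].

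**Lemma A.1.** *Let $L$ be a subspace of dimension at most $r$ in a Hilbert space, and let $\delta>0$.*

(i) *Among finitely many vectors within $\delta$ of $L$, at most $2r$ are farther than $2\delta$ from the span of the others.*

(ii) *A compact set within $\delta$ of $L$ is within $2\delta$ of the span of at most $2r$ of its elements.*

**Proof.** The case $r=0$ is trivial. For (i), suppose there are $p\ge2r$ such vectors, and let $\sigma_i$ be the singular values of the matrix they form. The diagonal entries of its inverse Gram matrix are less than $1/(4\delta^2)$. Thus $\sum\sigma_i^{-2}<p/(4\delta^2)$, while $\sum_{i>r}\sigma_i^2\le p\delta^2$. The Cauchy–Schwarz inequality gives $(p-r)^2<p^2/4$, a contradiction. So there are in fact fewer than $2r$ such vectors.

For (ii), choose $2r$ elements spanning maximal volume. If this volume is zero, there is nothing to prove. Otherwise, one of them is within $2\delta$ of the span of the rest. By maximality, so is every element of the set. □

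**Lemma A.2.** *Let $z=(z_1,\dots,z_p)$ have independent, finitely valued components, and let $T(z)\in E$. For each $i$, let $U_i(z)$ be a subspace of dimension at most $r_i$ that does not depend on $z_i$ and satisfies $\mathbb P\{d_\Psi(T(z),U_i(z))>\delta\}\le\varepsilon$. Then some sum $U$ of at most $\prod_{i<p}\lceil2r_i/\varepsilon\rceil$ of the spaces $U_p(z)$ satisfies*

$$\mathbb P\{d_\Psi(T(z),U)>5^{p-1}\delta\}\le2p\varepsilon .$$

**Proof.** Suppose that a space $U'(z_1,\dots,z_i)$ approximates $T(z)$ within $\delta'\ge\delta$, except with probability $\varepsilon'$. Initially $i=p-1$ and $U'=U_p$. Let $v(z)$ be the projection of $\Psi T(z)$ onto $\Psi U'$. Except with probability $\varepsilon'+\varepsilon$, it is within $\delta'$ of $\Psi T(z)$ and within $2\delta'$ of $\Psi U_i(z)$.

Draw $N=\lceil2r_i/\varepsilon\rceil$ further copies $z_i^{(l)}$ of $z_i$, keeping the other variables fixed. The space $U_i(z)$ is the same for all copies. By Lemma A.1(i) and exchangeability, the space $\sum_lU'(z_1,\dots,z_{i-1},z_i^{(l)})$ approximates $T(z)$ within $5\delta'$, except with probability $\varepsilon'+2\varepsilon$. Fix values of the copies for which this holds, and continue with $i-1$. □

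## Appendix B. Proof of Lemma 3.3.

For $k=1$, take the span of the first $t$ right singular vectors of $\Psi$. Let $k\ge2$, assume the lemma for smaller orders, and let $\varepsilon'>0$. The constants below depend only on $k$ and $\varepsilon'$.

Fix a nonempty proper subset $B$ of the $k$ positions. With independent lists $\mathbf x,\mathbf x'$ drawn from $\nu^t$ and independent random signs $\epsilon_{ij}$, put

$$\xi=\bigotimes_{i\in B}\Bigl(t^{-1/2}\sum_j\epsilon_{ij}x_j\Bigr),\qquad \eta=\bigotimes_{i\notin B}\Bigl(t^{-1/2}\sum_j\epsilon_{ij}x_j'\Bigr).$$

These tensors are independent, and $\mathbb E\|\xi\|^2=\mathbb E\|\eta\|^2=1$. For $\eta\ne0$, the map $\Psi(\cdot\otimes\eta)/\|\eta\|$ is $t$-thin and has order $|B|$. The induction hypothesis and two applications of Markov's inequality give a constant $D$ and spaces $U_\eta$, of dimension $O(t^{|B|})$, with

$$\mathbb P\{d_\Psi(\xi\otimes\eta,U_\eta\otimes\eta)>D\}\le3\varepsilon'.$$

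Symmetrically, the same holds for spaces $\xi\otimes U_\xi'$ of dimension $O(t^{k-|B|})$, each contained in a sum of $O(t^{k-|B|-1})$ fibers. By Lemma A.2, there is a fixed space $U_B$ with $\dim U_B=O(t^k)$ and $\operatorname{fib}U_B=O(t^{k-1})$ such that

$$\mathbb P\{d_\Psi(\xi\otimes\eta,U_B)>5D\}\le12\varepsilon'. \tag{12}$$

Let $e_B(\mathbf x,\mathbf x')$ be the mean of $d_\Psi(\xi\otimes\eta,U_B)^2$ over the signs. It equals the sum defining $e(\mathbf x,U_B)$, with $\mathbf x'$ used in the positions outside $B$. The Khintchine inequality in Hilbert space, applied in each factor, bounds the corresponding fourth moment by $3^ke_B^2$. By the Paley–Zygmund inequality, the squared distance is at least $e_B/2$ with conditional probability at least $3^{-k}/4$. So (12) gives

$$\mathbb P\{e_B>50D^2\}\le48\cdot3^k\varepsilon'. \tag{13}$$

Let $U$ be the sum of all the $U_B$ and the space from Lemma 3.1. The $t$ constant tuples contribute at most $(32k)^{2k}$ to $e(\mathbf x,U)$. Denote the contribution of the other tuples by $e'$. We estimate it by decoupling; compare de la Peña and Giné [10].

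Choose a uniformly random set $I\subset\{1,\dots,t\}$. Exchange $x_j$ and $x_j'$ for $j\notin I$, and call the new lists $\mathbf y,\mathbf y'$. They have the same joint law as $\mathbf x,\mathbf x'$. Each nonconstant tuple has indices both inside and outside $I$ with probability at least $1/2$. Given $\mathbf x$, the tuples split in this way therefore contribute at least $e'/4$ with probability at least $1/3$. Their contribution is at most $\sum_Be_B(\mathbf y,\mathbf y')$. By (13),

$$\mathbb P\{e'>200\cdot2^kD^2\}\le144\cdot6^k\varepsilon'.$$

It remains to choose $\varepsilon'=\varepsilon/(144\cdot6^k)$. □

## Appendix C. Proof of Lemma 5.1.

We proceed from finer to coarser partitions. Suppose the lemma holds, with constant $c'$, for all proper refinements of $\pi$. Put

$$u=4\cdot25^kt,\qquad t_1=u^2,\qquad t_2=t_1^{2k+1},\qquad \delta^2=\frac1{qu}+\theta t_2^{c'+1}.$$

Let $W'$ be the sum of the spaces for these refinements, with $t_2$ in place of $t$. For the finest partition, take $W'=0$ and $c'=0$. All distances below are measured after applying $\Psi/W'$. Every element of $\mathcal P$ is within $\delta$ of a fixed subspace $L$ of dimension at most $qu$, obtained from the first $qu$ eigenvectors of $\Sigma$.

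Fix a block $B$ of $\pi$, of size $b$. A *batch* consists of independent draws $x_1,\dots,x_{t_1}$ from $\nu$, together with an independent copy $y$ of the part of $x_\pi$ outside $B$. Its *pure* and *merged* tensors are, respectively,

$$x_j^{\otimes b}\otimes y\quad\text{and}\quad\Bigl(\sum_lx_l\Bigr)^{\otimes(b-1)}\otimes x_j\otimes y,\qquad j\le t_1 .$$

The merged tensors of a batch lie in one fiber. They differ from the pure ones by a total of at most $t_1^k$ terms, each distributed as $x_{\pi'}$ for a proper refinement $\pi'$. Call the batch *good* if every merged tensor is within $\delta$ of the corresponding pure one. By the induction hypothesis, this has probability at least $1-1/t_1$.

Draw independent batches numbered $0,\dots,q$. The merged tensors of the good batches are within $2\delta$ of $L$. By Lemma A.1(ii), they are all within $4\delta$ of the span of at most $2qu$ of them. Choose such a subfamily uniformly among the admissible ones. By symmetry, the number $r$ of its members from batch $0$ has mean at most $2u$.

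Let $W_B$ be the sum of the fibers of batches $1,\dots,q$. If batch $0$ is good, then modulo $W_B$ its pure tensors are within $5\delta$ of a subspace of dimension at most $r$. By Lemma A.1(i) and exchangeability, its first pure tensor is within $10\delta$ of

$$W_B+U_B(y),\qquad U_B(y)=\operatorname{span}\{x_j^{\otimes b}\otimes y\mid 2\le j\le t_1\},$$

except with probability $(1+4u)/t_1\le5/u$. Fix batches $1,\dots,q$ and vectors $x_2,\dots,x_{t_1}$ for which this remains true.

Do this for every block, and put $W''=W'+\sum_BW_B$. Apply Lemma A.2 to $\Psi/W''$, with one variable for each block of $\pi$. It gives a space $U$, spanned by $u^{O(k)}$ product tensors, such that $d_\Psi(x_\pi,W''+U)\le2\cdot5^k\delta$ except with probability $10k/u\le1/t$. By the choice of $u$, the space $W=W''+U$ satisfies the lemma for a sufficiently large $c$ depending only on $k$. □

## References

[1] Amsel, N., P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. 2025. Query efficient structured matrix learning. arXiv:2507.19290.

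[2] Bach, F. 2013. Sharp analysis of low-rank kernel matrix approximations. *Proc. COLT*.

[3] Barron, A. R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[4] Barvinok, A. I. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

[5] Blekherman, G., Z. Teitler. 2015. On maximum, typical and generic ranks. *Math. Ann.* **362** 1021–1031.

[6] Bubeck, S., Y. Li, D. Nagaraj. 2021. A law of robustness for two-layers neural networks. *Proc. COLT*.

[7] Burges, C. J. C. 1996. Simplified support vector decision rules. *Proc. ICML*.

[8] Cotter, A., S. Shalev-Shwartz, N. Srebro. 2013. Learning optimally sparse support vector machines. *Proc. ICML*.

[9] Daniely, A. 2019. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.

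[10] de la Peña, V. H., E. Giné. 1999. *Decoupling: From Dependence to Independence*. Springer, New York.

[11] DeVore, R., G. Petrova, P. Wojtaszczyk. 2013. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* **37** 455–466.

[12] Ergür, A. A., J. Rebollo Bueno, P. Valettas. 2022. Approximate real symmetric tensor rank. arXiv:2207.12529. See also [13].

[13] Fernandez de la Vega, W., R. Kannan, M. Karpinski, S. Vempala. 2005. Tensor decomposition and approximation schemes for constraint satisfaction problems. *Proc. STOC*.

[14] Flanders, H. 1962. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37** 10–16.

[15] Goreinov, S. A., E. E. Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* **280** 47–51.

[16] Guruswami, V., A. K. Sinop. 2012. Optimal column-based low-rank matrix reconstruction. *Proc. SODA*.

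[17] Jones, L. K. 1992. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

[18] Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

[19] Kimeldorf, G. S., G. Wahba. 1971. Some results on Tchebycheffian spline functions. *J. Math. Anal. Appl.* **33** 82–95.

[20] Kůrková, V., M. Sanguineti. 2008. Approximate minimization of the regularized expected error over kernel models. *Math. Oper. Res.* **33** 747–756.

[21] Pagh, R. 2013. Compressed matrix multiplication. *ACM Trans. Comput. Theory* **5**(3).

[22] Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

[23] Pisier, G. 1980–81. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*. École Polytechnique, Palaiseau.

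[24] Rudi, A., R. Camoriano, L. Rosasco. 2015. Less is more: Nyström computational regularization. *Adv. Neural Inform. Processing Systems* **28**.
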